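# Near-Global Optimality of Parallel Variable Distribution for Smooth Nonconvex Blocks with Low-Rank Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel variable distribution (PVD), each of $p$ processors minimizes over its own block of variables and along one "forget-me-not" line in every other block. For nonconvex problems the known guarantee is stationarity. We show that the lines can force near-global optimality, provided each processor minimizes globally over its own block. The objective is a sum of block costs with $K$-Lipschitz gradients, each strongly convex over distances of at least $R$, plus a convex function of $m$ linear forms, which may encode inseparable constraints. If the coupling matrix satisfies Rado's rank condition, it determines fixed lines with which the limiting value of PVD, from any feasible start, is within $mKR^2$ of the global minimum, however large $p$ is. No fixed lines improve this order in the worst case, whereas a strict local minimizer can be off by order $pKR^2$. For equality constraints that imply no equation on a single block, the rank condition is also necessary for any finite bound with fixed lines. If the blocks share the coupling evenly and the costs receive Gaussian linear perturbations, the expected limiting error is $O(1/p)$, with the other parameters fixed.

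## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n}\;F(x):=\sum_{l=1}^p f_l(x_l)+H(Ax),\tag{1.1}$$

where $x_l\in\mathbb R^{n_l}$, the matrix $A=[A_1\ \cdots\ A_p]\in\mathbb R^{m\times n}$ has rank $m\ge1$, and $H\colon\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Indicator functions $H$ give constraints such as $Ax=b$ or $Ax\le b$. A point is *feasible* if $F$ is finite there.

Throughout, each $f_l$ has a $K$-Lipschitz gradient on $\mathbb R^{n_l}$, and there are $k>0$ and $R\ge0$ such that

$$f_l(y)\ge f_l(x)+\nabla f_l(x)^T(y-x)+\frac k2\|y-x\|^2\quad\text{whenever }\|y-x\|\ge R.\tag{1.2}$$

Necessarily $k\le K$. For example, a $2k$-strongly convex function plus a function with gradient bounded by $B$ satisfies (1.2) with $R=4B/k$. Thus $F$ may have exponentially many local minimizers.

Fix unit vectors $d_l\in\mathbb R^{n_l}$ and put

$$W_l:=\{h\in\mathbb R^n\mid h_s\in\operatorname{span}(d_s)\text{ for all }s\ne l\}.$$

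The PVD algorithm of Ferris and Mangasarian [9] repeats two steps.

**Parallelization:** Processor $l$ finds a minimizer $x^{i_l}$ of $F$ on $x^i+W_l$.

**Synchronization:** A point $x^{i+1}$ at least as good as every $x^{i_l}$ is selected, for instance by searching the affine hull of these points and $x^i$.

The moves along $d_s$, $s\ne l$, are the forget-me-not terms. They are credited in [9] with making the method robust, but the theorems there hold equally well without them. We ask whether these terms can guarantee a better *limit point*, and how much better.

The reason they can is simple. Suppose block $l$ would gain by jumping to another local minimum of its cost. The jump changes $Ax$, and the forget-me-not terms undo the change by spreading it over the other blocks. If each moves by $O(1/p)$, the total cost is a linear price plus a remainder of order $1/p$. That price is the same for all processors as long as the vectors $A_sd_s$ span $\mathbb R^m$. When no processor can improve, every block therefore minimizes a common Lagrangian to within $O(1/p)$, and the total error stays bounded as $p$ grows.

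Earlier analyses of PVD on nonconvex problems [9, 10, 17, 18, 19] establish stationarity. For inseparable constraints, [9] recommends a penalty reformulation, Solodov [19] uses projected gradient directions, and Sagastizábal and Solodov [17] use quadratic programming approximations. We know of no earlier bound on the global error of PVD for nonconvex problems.

The closest global results come from the Shapley–Folkman lemma. Aubin and Ekeland [1] bounded the duality gap of separable problems independently of $p$. The algorithms in [5, 6, 20] attain such bounds by solving a convex relaxation and extracting a suitable solution from it; [2, 21] treat smooth coupling. The bound of [20] needs no smoothness of the $f_l$, and under our assumptions it is $O(mKR^2)$. Our worst-case bound is no smaller. What is new is that it holds for *every* run of a feasible descent method that neither solves the relaxation nor rounds.

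Under random linear perturbations our bound tends to zero, while the Shapley–Folkman bound is unchanged. Vanishing duality gaps are known for random knapsack problems [7] and under smoothness assumptions [4]. They do not imply our result, since PVD can err by order $mKR^2$ when the duality gap is zero (Theorem 5.2).

Section 2 proves the global bound, and Section 3 chooses the directions. Section 4 sharpens the bound when few blocks are nearly tied and treats random costs. Section 5 gives lower bounds, and Section 6 concludes. Two auxiliary lemmas are in the Appendix.

As for notation, gradients are columns, norms are Euclidean or spectral, and $^*$ marks the Fenchel conjugate. The vector $U_lz\in\mathbb R^n$ has $z$ in block $l$ and zeros elsewhere. We put

$$D:=[U_1d_1\ \cdots\ U_pd_p],\qquad v_l:=A_ld_l,\qquad V:=AD,\qquad G:=VV^T,\qquad G_l:=G-v_lv_l^T.$$

Note that $\|D\lambda\|=\|\lambda\|$ and that $D\lambda$ lies in every $W_l$. We use freely the standard bound $|f_l(y)-f_l(x)-\nabla f_l(x)^T(y-x)|\le\frac K2\|y-x\|^2$.

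**Definition 1.1 *Spanning directions and weights:*** *The direction $d=(d_1,\dots,d_p)$ is **spanning** if $V$ has rank $m$. In that case let $V^+:=V^TG^{-1}$, and let $\beta_l:=\|G_l^{-1/2}A_l\|^2$, with $\beta_l:=\infty$ if $G_l$ is singular. Define the **weights** $\omega_l$ and the constant $\Gamma$ by*

$$\omega_l:=\min\{1,\beta_l\},\qquad \Gamma:=\max\Big\{1,\ \max_l\|V^+A_l\|^2\Big\}.$$

These numbers depend only on $A$ and $d$. Since $G\succeq G_l$, we have $\|V^+A_l\|^2=\|G^{-1/2}A_l\|^2\le\beta_l$. Hence $\Gamma=1$ when all $\beta_l\le1$, and in every case

$$\|V^+A_l\|^2\le\Gamma\omega_l.\tag{1.3}$$

## 2 A Global Bound for PVD

We measure errors from the dual optimal value. By Lemma A.1, the function

$$Q(u):=\sum_l f_l^*(-A_l^Tu)+H^*(u)$$

has a unique minimizer $\bar u$. Put $q:=-Q(\bar u)$ and $L_l(x_l):=f_l(x_l)+\bar u^TA_lx_l$. The same lemma shows that

$$F(x)-q\ \ge\ \sum_l\big(L_l(x_l)-\min L_l\big)\ \ge\ 0\quad\text{for all }x.\tag{2.1}$$

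It also provides random vectors $y_l$, each taking finitely many values in $\arg\min L_l$, such that

$$\sum_l\mathbb E f_l(y_l)+H(A\bar y)=q,\qquad \bar y:=\mathbb E\,y.\tag{2.2}$$

These objects appear only in the analysis.

A processor need not search globally along the other blocks' lines. It suffices to minimize the upper model

$$\Phi_l(x,h):=f_l(x_l+h_l)+\sum_{s\ne l}\Big(f_s(x_s)+\nabla f_s(x_s)^Th_s+\frac K2\|h_s\|^2\Big)+H(Ax+Ah)\ \ge\ F(x+h),$$

whose only nonconvex term involves the $n_l$ variables $h_l$. For feasible $x$, let

$$\delta(x):=F(x)-\min_l\,\min_{h\in W_l}\Phi_l(x,h)\ \ge\ 0.$$

The minima exist because $f_l$ grows quadratically and $H$ is closed with an affine minorant.

The main estimate bounds the global error in terms of $\delta(x)$. Its proof sums unilateral deviations toward an optimum, as in price-of-anarchy arguments [16]. It corrects those deviations to lie in $\ker A$, in the spirit of the kernel splitting of [12].

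**Lemma 2.1** *Let $d$ be spanning, let $x$ be feasible, and let $0<\varepsilon\le k/(2K)$. Then*

$$F(x)-q\le\frac{5p\Gamma}{\varepsilon}\,\delta(x)+(1+2\varepsilon)\frac K2\sum_l\omega_l\,\mathbb E\min\{R^2,\|y_l-x_l\|^2\}.\tag{2.3}$$

**Proof** Write $\delta=\delta(x)$, $g_l=\nabla f_l(x_l)$, $z_l=y_l-x_l$ and $\bar z=\bar y-x$. For $h$ in any $W_l$, the definition of $\delta$ gives

$$-\delta\le g^Th+\frac K2\|h\|^2+H(Ax+Ah)-H(Ax).\tag{2.4}$$

Define a price and two residuals by

$$u:=-(V^+)^TD^Tg,\qquad r:=D^Tg+V^Tu,\qquad \rho_l:=g_l+A_l^Tu.$$

By (2.2), $F(x)-q=e_0+\sum_l\mathbb E\,e_l$, where

$$e_0:=u^TA\bar z+H(Ax)-H(A\bar y),\qquad e_l:=f_l(x_l)-f_l(y_l)-u^TA_lz_l.$$

*The residuals.* The vector $r$ is the orthogonal projection of $D^Tg$ on $\ker V$. Thus $ADr=0$ and $g^TDr=\|r\|^2$.

Next, $w:=U_l\rho_l-DV^+A_l\rho_l$ lies in $W_l$ and satisfies

$$Aw=0,\qquad g^Tw=\|\rho_l\|^2,\qquad \|w\|^2\le4\Gamma\|\rho_l\|^2.$$

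Taking $h=-Dr/K$ and then $h=-w/(4K\Gamma)$ in (2.4) yields

$$\|r\|^2\le2K\delta,\qquad\|\rho_l\|^2\le8K\Gamma\delta.\tag{2.5}$$

*The coupling term.* Let $t=\varepsilon/(p\Gamma)\le1$ and $h=tDV^+A\bar z$. Then $Ah=tA\bar z$ and $g^Th=-t\,u^TA\bar z$. By (2.4) and the convexity of $H$,

$$-\delta\le-te_0+\frac K2t^2\|V^+A\bar z\|^2.$$

The Cauchy–Schwarz and Jensen inequalities, with (1.3), give $\|V^+A\bar z\|^2\le p\Gamma\sum_l\omega_l\mathbb E\|z_l\|^2$. Therefore

$$e_0\le\frac{p\Gamma}{\varepsilon}\delta+\frac{\varepsilon K}2\sum_l\omega_l\,\mathbb E\|z_l\|^2.\tag{2.6}$$

*The block terms.* We claim that, for each $l$ and each value of $y_l$,

$$e_l+\frac{\varepsilon K}2\omega_l\|z_l\|^2\le\frac{4\Gamma}{\varepsilon}\delta+(1+2\varepsilon)\frac K2\omega_l\min\{R^2,\|z_l\|^2\}.\tag{2.7}$$

Suppose first that $\|z_l\|\ge R$. By (1.2) and (2.5),

$$e_l\le-\rho_l^Tz_l-\frac k2\|z_l\|^2\le\frac{\|\rho_l\|^2}k-\frac k4\|z_l\|^2\le\frac{8K\Gamma}k\delta-\frac k4\|z_l\|^2.$$

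This implies (2.7) because $\varepsilon\le k/(2K)$ and $\omega_l\le 1$.

Suppose next that $\|z_l\|<R$ and $\omega_l=1$. Then (2.7) follows from (2.5) and

$$e_l\le-\rho_l^Tz_l+\frac K2\|z_l\|^2\le\frac{\|\rho_l\|^2}{2\varepsilon K}+(1+\varepsilon)\frac K2\|z_l\|^2.$$

Finally suppose that $\|z_l\|<R$ and $\omega_l=\beta_l<1$. Here block $l$ jumps to $y_l$ and the others compensate. Put $\lambda_l=0$ and $\lambda_s=-v_s^TG_l^{-1}A_lz_l$ for $s\ne l$. Then

$$V\lambda=-A_lz_l,\qquad\|\lambda\|^2\le\omega_l\|z_l\|^2,\qquad g^TD\lambda=r^T\lambda+u^TA_lz_l.$$

The vector $h=U_lz_l+D\lambda$ lies in $W_l\cap\ker A$, so

$$-\delta\le\Phi_l(x,h)-F(x)=-e_l+r^T\lambda+\frac K2\|\lambda\|^2.$$

By (2.5), $r^T\lambda\le\delta/\varepsilon+\frac{\varepsilon K}2\|\lambda\|^2$. Hence

$$e_l\le\Big(1+\frac1\varepsilon\Big)\delta+(1+\varepsilon)\frac K2\omega_l\|z_l\|^2,$$

which again implies (2.7).

Take expectations in (2.7), sum over $l$, and add (2.6). The result is (2.3). □

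**Theorem 2.2 *Global PVD Algorithm:*** *Let $d$ be spanning and let $x^0$ be feasible. For $i=0,1,\dots$ perform the following steps.*

**Parallelization:** *For each $l$, find $x^{i_l}\in x^i+W_l$ with*

$$F(x^{i_l})\le\min_{h\in W_l}\Phi_l(x^i,h).$$

*Global minimization of either $F$ or its model over this subspace meets the requirement.*

**Synchronization:** *Select any $x^{i+1}$ with $F(x^{i+1})\le\min_lF(x^{i_l})$.*

**Convergence:** *For all $i$ and all $\varepsilon\in(0,k/(2K)]$,*

$$F(x^i)-q\le\Big(1-\frac{\varepsilon}{5p\Gamma}\Big)^i\big(F(x^0)-q\big)+(1+2\varepsilon)\frac{KR^2}2\sum_l\omega_l.\tag{2.8}$$

*In particular,*

$$\lim_{i\to\infty}F(x^i)\le q+\frac{KR^2}2\sum_l\omega_l\le\min F+\frac{KR^2}2\sum_l\omega_l.\tag{2.9}$$

**Proof** Let $a_i=F(x^i)-q$, let $\theta=\varepsilon/(5p\Gamma)$, and let $B$ be the last term of (2.8). The two steps give $a_{i+1}\le a_i-\delta(x^i)$, and Lemma 2.1 gives $\delta(x^i)\ge\theta(a_i-B)$. Thus $a_{i+1}-B\le(1-\theta)(a_i-B)$, which proves (2.8).

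The sequence $a_i$ is nonincreasing and nonnegative. Letting $i\to\infty$ and then $\varepsilon\to0$ proves (2.9). □

Neither the rate nor the error term involves $H$. They are the same for a constraint and for a convex exterior penalty with any parameter. For $R=0$, the theorem gives linear convergence to the minimum under inseparable constraints, with no projection onto the feasible set.

It remains to make the sum of the weights small.

## 3 PVD with Maximal Volume Directions

Rado's theorem, in its defect form [15], [14, Section 11.2], concerns finite sets of vectors $E_1,\dots,E_p$. It says that the largest number of linearly independent vectors obtainable by taking at most one from each set is

$$\min_{S\subseteq\{1,\dots,p\}}\Big(\operatorname{rank}\bigcup_{l\in S}E_l+p-|S|\Big).$$

**Lemma 3.1** *A spanning direction exists if and only if*

$$\operatorname{rank}\,[A_l]_{l\in S}+p-|S|\ge m\quad\text{for every }S\subseteq\{1,\dots,p\}.\tag{3.1}$$

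**Proof** The left side bounds the rank of $V$, so (3.1) is necessary. Conversely, apply Rado's theorem to the sets of columns of the $A_l$. It gives $m$ independent columns in distinct blocks. Use the corresponding coordinate vectors in those blocks and any unit vectors elsewhere. □

Condition (3.1) requires $m\le p$. If every $A_l$ has rank $m$, it requires nothing more.

**Definition 3.2 *Maximal volume direction:*** *A spanning direction has **maximal volume** if replacing any single $d_l$ by another unit vector does not increase $\det G$.*

This is the exchange criterion of $D$-optimal design [8]. The determinant calculation below is familiar from the analysis of local search for that problem [13].

**Theorem 3.3 *A bound independent of the number of blocks:*** *Let (3.1) hold. Then a maximal volume direction exists, and every such direction satisfies $\sum_l\omega_l\le2m$. With it, the iterates of Theorem 2.2 obey*

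$$F(x^i)-q\le\Big(1-\frac k{10p\Gamma K}\Big)^i\big(F(x^0)-q\big)+2mKR^2$$

*and*

$$\lim_{i\to\infty}F(x^i)\le\min F+mKR^2.$$

**Proof** By compactness $\det G$ has a maximizer over the product of unit spheres. The maximum is positive by Lemma 3.1, which proves existence.

For a maximal volume direction put $\tau_l:=v_l^TG^{-1}v_l$. Then

$$\sum_l\tau_l=\operatorname{tr}(G^{-1}G)=m,\qquad \det G_l=(1-\tau_l)\det G.$$

It suffices to prove $\omega_l\le2\tau_l$. This is immediate if $\tau_l\ge\frac12$. Otherwise $G_l$ is nonsingular, and replacing $d_l$ by a unit vector $z$ changes $\det G$ to

$$\det G_l\cdot\big(1+\|G_l^{-1/2}A_lz\|^2\big).$$

This expression is largest at $z=d_l$, so $1+\beta_l=\det G/\det G_l=1/(1-\tau_l)$. Hence $\beta_l=\tau_l/(1-\tau_l)\le2\tau_l$.

Now apply (2.8) with $\varepsilon=k/(2K)\le\frac12$, and (2.9). □

The direction is computed once from $A$ and serves all costs $f_l$ and all $H$. The conditioning of $A$ can affect the rate through $\Gamma$, but it does not affect the bound on the limiting error.

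Exact maximality is unnecessary. Starting from a spanning direction, make exchanges until none increases $\det G$ by a factor above $1+m/p$. This takes finitely many steps. The same calculation then gives $\omega_l\le2(\tau_l+m/p)$, so the error terms at most double.

The steepest descent direction suggested in [9] sometimes has maximal volume already. Take a single equality constraint with every $A_l\ne0$, and a stationary point with nonzero multiplier. There $\nabla f_l$ is a nonzero multiple of $A_l^T$, so the normalized gradient blocks maximize $\det G=\sum_l(A_ld_l)^2$. If no processor can improve that point, Lemma 2.1 places its value within $KR^2$ of the global minimum.

## 4 PVD with Few Near Ties

A block whose best response to the price $\bar u$ is clear enough contributes nothing to the limiting error.

**Definition 4.1 *Margin and near tie:*** *A function $\psi$ has a **minimizer with margin** $t\ge0$ if, for some $\xi$,*

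$$\psi(y)\ge\psi(\xi)+\frac t2\|y-\xi\|^2\quad\text{for all }y.$$

*Block $l$ is **nearly tied** if $L_l$ has no minimizer with margin $4K\omega_l$. The set of nearly tied blocks is denoted by $J$.*

**Theorem 4.2 *Only near ties count:*** *Let $d$ be spanning and put $\Delta:=2KR^2\sum_{l\in J}\omega_l$. The iterates of Theorem 2.2 satisfy*

$$F(x^i)-q\le\Big(1-\frac k{20p\Gamma K}\Big)^i\big(F(x^0)-q\big)+\Delta.\tag{4.1}$$

*If $J$ is empty, then $F(x^i)$ converges linearly to the global minimum from every feasible start.*

**Proof** Let $x$ be feasible and let $l\notin J$. If $\omega_l>0$, then $y_l$ is the unique minimizer of $L_l$, and

$$K\omega_l\|y_l-x_l\|^2\le\tfrac12\big(L_l(x_l)-\min L_l\big).$$

This inequality also holds when $\omega_l=0$. By (2.1), the right sides sum to at most $\frac12(F(x)-q)$. Lemma 2.1 with $\varepsilon=k/(2K)\le\frac12$ therefore gives

$$F(x)-q\le\frac{10p\Gamma K}k\,\delta(x)+\frac12\big(F(x)-q\big)+\frac\Delta2.$$

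Rearrange and repeat the recursion in the proof of Theorem 2.2. The last assertion follows since $q\le\min F\le F(x^i)$. □

Random costs produce few near ties. The difficulty in proving this is that $\bar u$ depends on the costs and can settle exactly on a tie. We handle it by conditioning on all blocks but one.

**Theorem 4.3 *Randomly perturbed costs:*** *Fix $A$, $H$, a spanning direction $d$, and functions $f_l^0$ satisfying the assumptions of Section 1. Let*

$$f_l(x_l)=f_l^0(x_l)-c_l^Tx_l,$$

*where the $c_l$ are independent $N(0,\sigma^2I)$ vectors and $\sigma>0$. Then (4.1) holds simultaneously for all runs of the algorithm on the perturbed problem, and*

$$\mathbb E_c\,\Delta\le15K^2R^2\sum_l\omega_l^2\Big(\frac{4n_l}k+\frac{R\sqrt{n_l}}\sigma\Big).$$

**Proof** Linear terms do not change $K$, $k$ or $R$, so Theorem 4.2 applies for every $c$. It suffices to show that

$$\Pr(l\in J)\le\frac{15}2K\omega_l\Big(\frac{4n_l}k+\frac{R\sqrt{n_l}}\sigma\Big).\tag{4.2}$$

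If $\omega_l=0$, then $l\notin J$. If $\omega_l=1$, the right side exceeds one. So assume $0<\omega_l<1$ and condition on $c_s$ for $s\ne l$.

The function

$$Q_l(u):=\sum_{s\ne l}f_s^*(-A_s^Tu)+H^*(u)$$

does not depend on $c_l$. By Lemma A.1 and the inequalities $A_sA_s^T\succeq v_sv_s^T$, the function $Q_l(u)-u^TG_lu/(2K)$ is convex. The conjugate of a closed function that is strongly convex with matrix $G_l/K$ is finite and smooth with matrix $KG_l^{-1}$ [11, Section X.4.2]. Hence $S(\xi):=Q_l^*(A_l\xi)$ is convex and continuously differentiable, and

$$S(y)\le S(\xi)+u_\xi^TA_l(y-\xi)+\frac{K\omega_l}2\|y-\xi\|^2,\qquad u_\xi:=\nabla Q_l^*(A_l\xi).\tag{4.3}$$

Suppose that $f_l+S$ has a minimizer $\xi$ with margin $5K\omega_l$. By (4.3), $\xi$ minimizes $f_l(y)+u_\xi^TA_ly$ with margin $4K\omega_l$. In particular $\xi\in\partial f_l^*(-A_l^Tu_\xi)$. Since also $A_l\xi\in\partial Q_l(u_\xi)$, we obtain

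$$0=-A_l\xi+A_l\xi\in\partial Q(u_\xi).$$

Thus $u_\xi=\bar u$, and $l\notin J$.

The function $f_l^0+S$ satisfies (1.2) and does not depend on $c_l$. Applying Lemma A.2 to it with $t=5K\omega_l$ proves (4.2). □

**Corollary 4.4 *Vanishing error:*** *In the setting of Theorem 4.3, suppose that $p\ge4m$, and that $n_l\le\nu$ and $\kappa^{-2}I\preceq A_lA_l^T\preceq I$ for every $l$. Then there is a spanning direction, depending only on $A$, for which*

$$\mathbb E_c\,\Delta\le60\,\kappa^4K^2R^2\Big(\frac{4\nu}k+\frac{R\sqrt\nu}\sigma\Big)\frac{m^2}p.$$

**Proof** Assign the coordinate vectors of $\mathbb R^m$ to the blocks cyclically. If block $l$ receives $e$, let $d_l$ be the normalization of $A_l^T(A_lA_l^T)^{-1}e$. Then $v_l$ is a multiple of $e$ of length at least $1/\kappa$. Consequently

$$G_l\succeq\kappa^{-2}\big(\lfloor p/m\rfloor-1\big)I\succeq\frac p{2\kappa^2m}I,$$

and $\omega_l\le2\kappa^2m/p$. Substitute this in Theorem 4.3. □

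The error here is absolute: $F$ is a sum of $p$ costs and has not been divided by $p$.

## 5 Lower Bounds

In this section $H$ is the indicator of $\{0\}$, and some or all of the $d_l$ may be zero. Call $x$ a *fixed point* if it is the unique minimizer of $F$ on $x+W_l$ for every $l$. With best-point or affine hull synchronization, PVD never leaves such a point.

We first show that spanning is needed even for convex costs.

**Theorem 5.1 *Necessity of spanning:*** *Suppose that no nonzero vector in the row space of $A$ is supported in a single block, and that $V$ has rank less than $m$. Then there are quadratic costs with $K=k=1$ and $R=0$ for which $0$ is a fixed point and $F(0)-\min F$ is arbitrarily large. If (3.1) fails, this applies to every $d$.*

**Proof** Choose $w\ne0$ with $w^TV=0$. Since $A$ has rank $m$, some $l$ has $A_l^Tw\ne0$. Let $g=\mu U_lA_l^Tw$ with $\mu>0$, and let the total cost be $\frac12\|x\|^2+g^Tx$.

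If $h\in W_s$ with $s\ne l$, then $h_l$ is a multiple of $d_l$, so $g^Th=0$. If $h\in W_l\cap\ker A$, then

$$g^Th=-\mu\sum_{s\ne l}w^TA_sh_s=0.$$

Thus $F(h)=\frac12\|h\|^2$ on the feasible set of every subproblem, and $0$ is a fixed point.

By hypothesis $g$ is not in the row space of $A$, so its projection $Pg$ on $\ker A$ is nonzero. Hence $\min F=-\frac12\|Pg\|^2\to-\infty$ as $\mu\to\infty$. □

The next family shows that the order of Theorem 3.3 is right, and that local optimality alone gives much less.

**Theorem 5.2 *Sharpness:*** *There is an absolute constant $\alpha>0$ with the following property. Let $K,R>0$ and $p=mN$, with $N\ge2$ even. There is a matrix $A$ satisfying (3.1), with all $n_l=3$, such that:*

*(i) For every $d$, some costs satisfying the assumptions of Section 1 have a fixed point with error at least $\alpha mKR^2$, although $\min F=q$.*

*(ii) Some costs satisfying those assumptions have a strict local minimizer with error at least $\alpha pKR^2$. This point is fixed for $d=0$, and all cost gradients vanish there.*

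**Proof** Let $t_l$ be the first coordinate of $x_l$. Divide the blocks into $m$ groups of size $N$, and require the $t_l$ to sum to zero in each group. The choice $d_l=(1,0,0)$ is spanning, so (3.1) holds.

Given any $d$, choose a unit vector $b_l$ orthogonal to both $d_l$ and $(1,0,0)$. Put $a_l=\pm(1,0,0)+b_l$, using each sign in half of every group. For $0<\eta\le1$ define

$$\chi_l(x_l):=\max\{0,\,1-\|x_l-a_l\|^2\}^3,\qquad f_l(x_l):=\big(1-\chi_l(x_l)\big)\frac{\|x_l\|^2}2-\eta\,\chi_l(x_l)\frac{t_l^2}2.$$

Each $f_l$ differs from $\frac12\|x_l\|^2$ by a $C^2$ function whose first and second derivatives are bounded by absolute constants. The assumptions therefore hold with $k=\frac12$ and absolute constants $K_0,R_0$.

The point $a=(a_1,\dots,a_p)$ is feasible and $F(a)=-\eta p/2$, while $F(0)=0$. Also, $\chi_l$ vanishes on $\operatorname{span}(d_l)$, on the plane $t_l=0$, and near the origin.

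For (i), take $\eta=1/N$ and let $h\in W_l$ be feasible. If $t_l=0$, then $F(h)=\frac12\|h\|^2$. Otherwise the constraint gives $\sum_{s\ne l}\|h_s\|^2\ge t_l^2/(N-1)$, and so

$$F(h)\ge-\frac{t_l^2}{2N}+\frac{t_l^2}{2(N-1)}>0.$$

Thus $0$ is a fixed point with error at least $m/2$.

By symmetry, global minimizers of the individual $f_l$ can be chosen with first coordinates $\pm t^*$, following the signs of the $a_l$. Together they are feasible. Hence $\min F=\sum_l\min f_l=-Q(0)\le q$, and (2.1) gives equality.

For (ii), take $\eta=1$ and $d=0$. Near the origin the total cost is $\frac12\|x\|^2$, and every feasible $h\in W_l$ has $t_l=0$. So $0$ is a strict local minimizer and a fixed point, and its error is at least $p/2$.

Finally, replace $f_l(x_l)$ by $\frac{KR^2}{K_0R_0^2}f_l(R_0x_l/R)$. Both assertions follow with $\alpha=1/(2K_0R_0^2)$. □

At the point in (ii), the gradient and projected gradient directions both vanish, so PVD with either choice stops there. With the fixed direction $d_l=(1,0,0)$ and the same starting point, the limiting error is at most $mKR^2$.

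## 6 Conclusion

For problem (1.1), spanning forget-me-not directions give all processors a common price and let each change its block globally while remaining feasible. Maximal volume directions then limit the final error to $mKR^2$, which is the best worst-case order for fixed directions. With evenly shared coupling and Gaussian perturbations, the expected error tends to zero as blocks are added.

The results require global minimization within a block and smooth costs on the whole space. Bounds on individual variables are covered only by counting them among the rows of $A$, and nonlinear coupling maps are not covered. As in [9], the iteration bound is proportional to $p$, because the proof uses only the best processor in each round. Whether affine hull synchronization can remove that factor for these nonconvex problems is left open.

## A Appendix

The first lemma collects standard facts from duality.

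**Lemma A.1 *Duality:*** *Each $f_l^*$ is finite, and $f_l^*-\|\cdot\|^2/(2K)$ is convex. The function $Q$ has a unique minimizer $\bar u$, inequality (2.1) holds, and random vectors as in (2.2) exist.*

**Proof** By (1.2), $f_l$ grows quadratically, so $f_l^*$ is finite. The function $f_l$ is the pointwise minimum of its quadratic upper bounds, each with Hessian $KI$. Its conjugate is therefore a supremum of quadratics with Hessian $I/K$, which proves the convexity claim. Since $A$ has rank $m$, the proper closed function $Q$ is strongly convex and has a unique minimizer.

Because $\min L_l=-f_l^*(-A_l^T\bar u)$,

$$F(x)-q=\sum_l\big(L_l(x_l)-\min L_l\big)+\big(H(Ax)+H^*(\bar u)-\bar u^TAx\big).$$

The last term is nonnegative, which gives (2.1).

The $f_l^*$ are finite, so the subdifferential sum and chain rules apply to $0\in\partial Q(\bar u)$. They give $\bar y_l\in\partial f_l^*(-A_l^T\bar u)$ with $A\bar y\in\partial H^*(\bar u)$.

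Locally, $f_l^*$ is a maximum of affine functions indexed continuously by a compact set. Its subdifferential is thus the convex hull of the active slopes [11, Section VI.4.4], which here is $\operatorname{conv}(\arg\min L_l)$. So $\bar y_l=\mathbb E\,y_l$ for some $y_l$ taking finitely many values in $\arg\min L_l$. Adding the identities

$$\mathbb Ef_l(y_l)=\min L_l-\bar u^TA_l\bar y_l,\qquad H(A\bar y)=\bar u^TA\bar y-H^*(\bar u)$$

gives (2.2). □

The second lemma is a Gaussian version of the contact set argument of Aleksandrov and Jensen; see [3, Lemma A.3].

**Lemma A.2 *Gaussian margin:*** *Let $\psi\in C^1(\mathbb R^\nu)$ satisfy (1.2), let $c\sim N(0,\sigma^2I)$, and let $t>0$. Put*

$$a:=t\Big(\frac{4\nu}k+\frac{R\sqrt\nu}\sigma\Big).$$

*With probability at least $1-\frac32a$, the function $\psi(y)-c^Ty$ has a minimizer with margin $t$.*

**Proof** We may assume $a\le1$, so that $t\le k/4$. Translate the variable so that $0$ minimizes $\psi$. Let $C$ be the set of vectors $c$ with the stated property. It is closed, since minimizers stay bounded when $c$ does.

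Put $\psi_t:=\psi-\frac t2\|\cdot\|^2$. By (1.2), $\psi_t(y)-\psi_t(0)\ge\frac k4\|y\|^2$ for $\|y\|\ge R$. Hence $\psi_t^*$ is finite, and it is differentiable on a Borel set $\Omega$ of full measure. For $\theta\in\Omega$, the point $\xi(\theta):=\nabla\psi_t^*(\theta)$ minimizes $\psi_t(y)-\theta^Ty$. Comparison with $y=0$ shows that

$$\|\xi(\theta)\|\le\max\{R,\,4\|\theta\|/k\}.\tag{A.1}$$

Define $T(\theta):=\theta+t\xi(\theta)$ on $\Omega$. The identity

$$\psi(y)-T(\theta)^Ty=\big(\psi_t(y)-\theta^Ty\big)+\frac t2\|y-\xi(\theta)\|^2-\frac t2\|\xi(\theta)\|^2$$

shows that $T(\Omega)\subseteq C$.

Since $\xi$ is monotone, $\|T(\theta)-T(\theta')\|\ge\|\theta-\theta'\|$. Thus $T$ is injective, and its inverse is 1-Lipschitz and cannot increase volume. It follows that $\operatorname{vol}T^{-1}(B)\le\operatorname{vol}(B\cap C)$ for every Borel set $B$. If $\gamma$ is the $N(0,\sigma^2I)$ density and $\theta$ has this distribution, then

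$$\Pr(c\in C)\ge\int_\Omega\gamma(T(\theta))\,d\theta=\mathbb E\exp\Big(-\frac{2t\,\theta^T\xi+t^2\|\xi\|^2}{2\sigma^2}\Big)\ge1-\frac{t\,\mathbb E\,\theta^T\xi}{\sigma^2}-\frac{t^2\,\mathbb E\|\xi\|^2}{2\sigma^2}.$$

By (A.1),

$$(\mathbb E\|\xi\|^2)^{1/2}\le R+\frac{4\sigma\sqrt\nu}k=\frac{a\sigma}{t\sqrt\nu}.$$

With the Cauchy–Schwarz inequality, the two subtracted terms are therefore at most $a$ and $a^2/(2\nu)\le a/2$. □
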